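# Beyond Gain and Phase: Exact Decentralized Conditions for Stability over All RL Networks of a Given Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized gain and phase conditions for multi-converter systems are sufficient for small-signal stability but not necessary. This paper gives conditions that are both, for the class of all systems built from given open-loop stable converter types on resistive-inductive (RL) networks of a given strength. Size, topology and capacities are free, and the steady-state angles vary freely in a given set. The conditions test each converter type separately against a shared nonlinear multiplier on $\mathbb C^2$. When R/X ratios vary in a positive interval and transformer taps are allowed, they characterize stability with a uniform tolerance to converter model errors. For an identical R/X ratio, they give the exact critical generalized short-circuit ratio (gSCR), without taps or tolerances. If the angles are also unrestricted, the threshold at each frequency is the limit of a hierarchy of semidefinite tests independent of the network, and it has an explicit formula for one converter type. We construct two types that are stable at every positive gSCR, although every shared quadratic multiplier fails on some networks whose gSCR can be made as large as desired by scaling the types.

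**Index Terms:** Decentralized stability conditions, generalized short-circuit ratio, monotone multipliers, power converters, small-signal stability.

## I. Introduction

A modern grid can contain thousands of converters with different controllers, and its topology changes during operation. Repeating a closed-loop eigenvalue study for each configuration is impractical. One would rather publish a local requirement for converters and a strength requirement for the network which together guarantee stability.

For homogeneous converters and an identical R/X ratio, the system decouples and the gSCR decides stability [2]. Huang, Wang, Wang, Xin, Ju, Johansson and Dörfler [1] treated heterogeneous converters through the mixed small gain-phase theorem [3]. Their conditions require, at each frequency, that all converters have small gain or that all have suitable phases.

Later work has reduced the conservatism of these conditions. It uses Davis–Wielandt (DW) shells [4] (see also [5]), scaled relative graphs [6], and partitions into gain and phase groups [7]. Liu et al. [8] showed that the geometric tests are special quadratic constraints and extended them to a full matrix multiplier shared by the converters. Hallinan and Lestas [9] also use full-block multipliers. Vorobev et al. [10] certify arbitrary topologies within an R/X range, and Gorbunov et al. [11] optimize such multipliers by semidefinite programming. These are the works closest to ours. Their conditions are sufficient, so a failed test leaves open whether any unstable system of the given strength exists.

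This paper answers that question, for open-loop stable types with freely assigned capacities and angles.

1. For RL networks with heterogeneous R/X ratios and taps, Theorem IV.1 gives a necessary and sufficient decentralized condition for robust stability of all systems of a given strength.
2. For an identical R/X ratio, Theorem IV.2 determines the exact critical gSCR of heterogeneous converters. Corollaries V.1 and V.2 make it computable when the angles are unrestricted.
3. On a particular network, the new condition can be mixed with gain and phase, which extends the main result of [1] (Proposition IV.3). It can succeed where every shared quadratic multiplier fails (Proposition VI.1).

Several ingredients are classical. The positivity of a symmetric Laplacian against a repeated monotone map underlies multiplier theory for nonlinear systems [12], [13]. Here the system is linear and the monotone map is the unknown certificate. Non-Euclidean norms were used for diffusive coupling in [14], and we regularize monotone maps by the Minty–Yosida method [15]. Converse passivity and small gain theorems [16] allow any destabilizing operator of the relevant class. Our converse must instead produce a finite RL network of prescribed strength.

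Section II introduces the model and Section III recalls the gain-phase criterion. Section IV states the main results, and Section V specializes them to unknown angles. Section VI compares them with earlier conditions, and Section VII concludes. The appendices contain the proofs.

*Notation:* We regard $\mathbb C^2$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^*y$ and unit sphere $\Sigma$. The set $\overline{\mathbb C}_+$ is the closed right half-plane together with $\infty$, and $\mathcal{RH}_\infty$ is the set of real rational proper stable matrices. We write $\mathbf e_n$ for the $n$-th coordinate vector, $\otimes$ for the Kronecker product, and $\operatorname{Her}A=(A+A^*)/2$. A map $\varphi:\mathbb C^2\to\mathbb C^2$ is *homogeneous* if $\varphi(tx)=t\varphi(x)$ for all real $t$. It is *monotone* if $\langle\varphi(x)-\varphi(y),x-y\rangle\ge0$ for all $x,y$.

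## II. Modeling of Multi-Converter Power Systems

We use the $dq$ admittance model of [1]. Let

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad F_\epsilon(s)=\big((s/\omega_0+\epsilon)I+J\big)^{-1},$$

where $\omega_0$ is the nominal frequency. An RL branch with susceptance $B$ and R/X ratio $\epsilon$ has admittance $BF_\epsilon(s)$. The following data are fixed:

- an R/X range $[\epsilon_-,\epsilon_+]\subset(0,\infty)$ and a reference value $\tilde\epsilon$ in it;
- converter types $k=1,\dots,K$, whose admittances satisfy $\widetilde Y_k:=Y_{{\rm C},k}F_{\tilde\epsilon}^{-1}\in\mathcal{RH}_\infty$, as in [1];
- a nonempty compact set $\Theta$ of steady-state angles.

Put

$$A_{k,\theta}(s)=e^{J\theta}\widetilde Y_k(s)e^{-J\theta},\qquad H_\epsilon(s)=F_\epsilon(s)F_{\tilde\epsilon}^{-1}(s).$$

A *system* has finitely many buses, branches and converters, and at least one converter. Converter $i$ has a type $k_i$, a bus $n_i$, a capacity $S_i>0$ and an angle $\theta_i\in\Theta$. A bus may carry several converters or none. The angles are treated as parameters, and no power-flow relation is imposed on them.

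Branch $\ell$ has a susceptance $B_\ell>0$ and a ratio $\epsilon_\ell\in[\epsilon_-,\epsilon_+]$. Its incidence vector is $v_\ell=\mathbf e_n$ if it joins bus $n$ to ground or to an infinite bus. It is $v_\ell=\mathbf e_n-\chi_\ell\mathbf e_m$ if it joins two buses with tap ratio $\chi_\ell>0$. A system is *tap-free* if all $\chi_\ell=1$. Define

$$\mathbf B=\sum_\ell B_\ell v_\ell v_\ell^\top,\qquad \mathbf N(s)=\sum_\ell B_\ell v_\ell v_\ell^\top\otimes H_{\epsilon_\ell}(s),\qquad \mathbf G(s)=\sum_iS_i\mathbf e_{n_i}\mathbf e_{n_i}^\top\otimes A_{k_i,\theta_i}(s).$$

We require that the network be grounded, that is, $\mathbf B\succ0$.

In the sequence coordinates $x_\pm=(x_d\pm jx_q)/\sqrt2$, we have $J=\operatorname{diag}(j,-j)$. Thus $H_\epsilon$ is diagonal, with entries $(z+\tilde\epsilon)/(z+\epsilon)$ at $z=s/\omega_0\pm j$. For $s\in\overline{\mathbb C}_+$ these lie in the disc whose diameter joins $1$ and $\tilde\epsilon/\epsilon$. Hence

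$$\langle x,H_\epsilon(s)x\rangle\ge c_0\|x\|^2,\qquad c_0=\epsilon_-/\epsilon_+.\tag{1}$$

It follows that $\mathbf N^{-1}\in\mathcal{RH}_\infty$. The feedback loop of $\mathbf G$ and $\mathbf N^{-1}$ is therefore *stable* in the sense of [1] exactly when $\det(\mathbf N+\mathbf G)$ has no zero in $\overline{\mathbb C}_+$. We call a system *singular at $\omega$* if this determinant vanishes at $j\omega$.

For real numbers $\gamma_1,\dots,\gamma_K$, let $\mathcal S(\gamma_1,\dots,\gamma_K)$ be the class of all systems satisfying the **strength inequality**

$$\mathbf B\succeq\sum_i\gamma_{k_i}S_i\,\mathbf e_{n_i}\mathbf e_{n_i}^\top.\tag{2}$$

The gSCR is the largest $\gamma$ for which (2) holds with all $\gamma_k=\gamma$. By a Schur complement, it equals the smallest eigenvalue of $\mathbf S^{-1}\mathbf B_{\rm r}$, as in [1], [2]. Here $\mathbf B_{\rm r}$ is the Kron reduction to the converter buses and $\mathbf S$ contains their total capacities. Unequal values of $\gamma_k$ describe hybrid systems. For instance, a negative value credits a grid-forming type with supplying strength.

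## III. Mixed Gain-Phase Stability Criterion

We use the following standard consequence of the argument principle.

**Lemma III.1 (Zero exclusion).** *Let $L\in\mathcal{RH}_\infty$ be square. If $I+\tau L(j\omega)$ is nonsingular for all $\tau\in(0,1]$ and $\omega\in[0,\infty]$, then $\det(I+L)$ has no zero in $\overline{\mathbb C}_+$.*

A matrix $A$ is *sectorial* if its numerical range $\{x^*Ax:\|x\|=1\}$ omits $0$. The arguments of that set then form an interval $[\underline\phi(A),\overline\phi(A)]$.

In [1], the Kron-reduced network may also contain resistive loads and shunt capacitors. After positive diagonal rescaling, the loop consists of converter blocks $G_i$ and a network impedance $Z$, all assumed to be in $\mathcal{RH}_\infty$. The main result [1, Proposition IV.1] gives stability if one of the following holds at each $\omega\in[0,\infty]$:

- **Gain:** $\max_i\overline\sigma(G_i)\,\overline\sigma(Z)<1$, where $\overline\sigma$ is the largest singular value.
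- **Phase:** $Z$ and all $G_i$ are sectorial. The phases of all $G_i$ lie in an interval $[\alpha,\beta]$ with $\beta-\alpha<\pi$, $\beta+\overline\phi(Z)<\pi$ and $\alpha+\underline\phi(Z)>-\pi$.

## IV. Decentralized Stability Conditions

A *pair* $(\varphi,\rho)$ consists of a homogeneous map $\varphi:\mathbb C^2\to\mathbb C^2$, called the multiplier, and a function $\rho:\mathbb C^2\to[0,\infty)$ with $\rho(tx)=|t|\rho(x)$ for real $t$. At a frequency $\omega$, consider the **branch condition**

$$\langle\varphi(x)-\varphi(y),\,H_\epsilon(j\omega)(x-y)\rangle\ge(\rho(x)-\rho(y))^2\qquad\forall x,y\in\mathbb C^2,\ \epsilon\in[\epsilon_-,\epsilon_+],\tag{3}$$

and the **converter condition** for type $k$,

$$\langle\varphi(x),A_{k,\theta}(j\omega)x\rangle+\gamma_k\rho(x)^2>0\qquad\forall x\in\Sigma,\ \theta\in\Theta.\tag{4}$$

A pair satisfying (3) is called *admissible*. Both conditions are convex in $(\varphi,\rho^2)$, and neither involves the size or topology of the network.

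**Theorem IV.1 (Exact decentralized conditions).** *The following are equivalent.*

*(a) There is $\delta>0$ such that every system in $\mathcal S(\gamma_1,\dots,\gamma_K)$ is stable whenever each converter's $A_{k_i,\theta_i}$ is replaced by $A_{k_i,\theta_i}+\Delta_i$, with $\Delta_i\in\mathcal{RH}_\infty$ and $\|\Delta_i\|_\infty\le\delta$.*

*(b) For each $\omega\in[0,\infty]$, some pair with Lipschitz $\varphi$ satisfies (3), and satisfies (4) for all $k$.*

*(c) Statement (b) holds with $\varphi$ and $\rho^2$ given on $\Sigma$ by polynomials in $x$ and $\bar x$.*

*Proof.* See Appendices A–C. ∎

The theorem is unchanged if taps are confined to any neighborhood of $1$. Indeed, a branch with tap $\chi$ is the Kron reduction of a chain of $n$ branches with the same R/X ratio, taps $\chi^{1/n}$ and suitable susceptances.

For an identical R/X ratio, both the taps and the tolerance $\delta$ can be removed. Let $\mathcal M$ be the convex cone of Lipschitz, homogeneous, monotone maps on $\mathbb C^2$. Define

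$$\gamma^\star(\omega)=\inf\Big\{\gamma>0:\ \exists\varphi\in\mathcal M\ \text{with}\ \langle\varphi(x),(A_{k,\theta}(j\omega)+\gamma I)x\rangle>0\ \ \forall k,\ \theta\in\Theta,\ x\in\Sigma\Big\}.\tag{5}$$

The choice $\varphi(x)=x$ shows that $\gamma^\star(\omega)$ is finite. Every $\gamma>\gamma^\star(\omega)$ is feasible in (5), since $\langle\varphi(x),x\rangle\ge0$.

**Theorem IV.2 (Exact critical grid strength).** *Let $\epsilon_-=\epsilon_+$.*

*(a) For each $\omega\in[0,\infty]$, $\gamma^\star(\omega)$ is the supremum of the gSCR over the tap-free systems that are singular at $\omega$, with $\sup\emptyset=0$.*

*(b) For $\gamma\ge0$, every tap-free system with ${\rm gSCR}>\gamma$ is stable if and only if*

$$\gamma\ge\gamma_{\rm crit}:=\sup_{\omega\in[0,\infty]}\gamma^\star(\omega).$$

*(c) The value of (5) is unchanged if $\varphi$ is required to be polynomial on $\Sigma$.*

*Proof.* See Appendix D. ∎

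Thus no criterion that uses only the types, the angle set and the gSCR can have a threshold below $\gamma_{\rm crit}$. When a particular network is known, the new condition can be combined with the old ones.

**Proposition IV.3 (A given network).** *Consider a system that may also contain resistive loads and shunt capacitors, with stable open loops as in Section III. It is stable if, for each $\omega\in[0,\infty]$, **either***

*i) the gain condition holds, **or***

*ii) the phase condition holds, **or***

*iii) $\omega$ is finite and some pair satisfies (3) and (4) for the elements present. Here each shunt $Y$ counts as a unit-capacity converter with its own type $YF_{\tilde\epsilon}^{-1}$. The numbers $\gamma_k$ may depend on $\omega$, and (2) must hold both for all elements together and for the shunts alone.*

*Proof.* See Appendix A. ∎

## V. Conditions for Systems with Unknown Angles

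The conditions of [1] do not use the steady-state angles. To match this, let $\Theta=[0,2\pi]$ and $\epsilon_-=\epsilon_+$ throughout this section. Fix $\omega$ and write, in sequence coordinates,

$$\widetilde Y_k(j\omega)=\begin{bmatrix}a_k&b_k\\c_k&d_k\end{bmatrix}.$$

It then suffices to use multipliers of the form

$$\varphi(x)=\big(p_+(t)x_+,\ p_-(t)x_-\big),\qquad t=|x_+|^2/\|x\|^2.\tag{6}$$

Each sequence receives a weight and a phase rotation that depend on how the local oscillation is divided between the two sequences. Put $t_+=t$ and $t_-=1-t$.

**Corollary V.1 (Semidefinite tests).** *The value $\gamma^\star(\omega)$ is the infimum of those $\gamma>0$ for which there are complex polynomials $p_\pm$ such that, for all $t\in[0,1]$, $\zeta\in\mathbb C^2$ and $k$,*

$$\sum_\pm t_\pm\Big[(\operatorname{Re}p_\pm)|\zeta_\pm|^2+2t_+t_-\operatorname{Re}(\zeta_+-\zeta_-)\operatorname{Re}\big(\overline{p_\pm'}\,\zeta_\pm\big)\Big]\ge0,\tag{7}$$

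$$t_+\operatorname{Re}\big[\bar p_+(a_k+\gamma)\big]+t_-\operatorname{Re}\big[\bar p_-(d_k+\gamma)\big]>\sqrt{t_+t_-}\,\big|\bar p_+b_k+p_-\bar c_k\big|.\tag{8}$$

*For fixed $\gamma$ and degree, this is a semidefinite feasibility problem whose size depends only on the degree and $K$. Each $\gamma>\gamma^\star(\omega)$ is certified at some finite degree.*

**Corollary V.2 (One converter type).** *If $K=1$, then*

$$\gamma^\star(\omega)=\sup\big\{\min(u,v):\ u,v>0,\ (a_1+u)(d_1+v)=\kappa^2b_1c_1\ \text{for some }\kappa\in[0,1]\big\},\tag{9}$$

*with $\sup\emptyset=0$. Constant $p_\pm$ suffice in Corollary V.1, and systems with four converters on two buses suffice in Theorem IV.2(a).*

*Proofs.* See Appendix E. ∎

The single-converter test of [2] corresponds to $u=v$ and $\kappa=1$. The other values in (9) account for angle differences between otherwise identical converters.

## VI. Comparison with Gain-Phase Analysis and Quadratic Multipliers

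For $\varphi(x)=Px$ and $\rho(x)^2=x^*Rx$, conditions (3) and (4) follow from

$$\operatorname{Her}(P^*H_\epsilon)\succeq R\succeq0,\qquad\operatorname{Her}(P^*A_{k,\theta})+\gamma_kR\succ0.$$

With $R=0$, these include the inequalities of [10], after rescaling by $F_{\tilde\epsilon}$. In (5), the gain condition of [1, Corollary IV.2] is covered by $\varphi(x)=x$. Its phase condition is covered by $\varphi(x)=e^{j\vartheta}x$, for any $\vartheta\in(\beta-\frac\pi2,\alpha+\frac\pi2)\cap(-\frac\pi2,\frac\pi2)$.

The next example shows that nonlinear multipliers are needed. It is designed for verification by hand and does not model a particular controller.

**Example 1 (Two converter types).** Let $\epsilon_-=\epsilon_+$, $\Theta=[0,2\pi]$ and $g>0$. In sequence coordinates, set

$$M(z)=\begin{bmatrix}1+z/2&(1+z)^2/2\\(1-z)^2/2&1-z/2\end{bmatrix},\qquad h(s)=\frac{s+3}{3s+1},\qquad w(s)=\frac{s-1}{s+1},$$

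$$\widetilde Y_1=g\,h\,M(-jw),\qquad\widetilde Y_2=g\,h\,M(jw).$$

Conjugating the coefficients of either matrix has the same effect as exchanging the two sequences. Both are therefore real rational in $dq$ coordinates, and both are proper and stable.

For a system with one unit-capacity converter per bus, a *quadratic certificate* at $\omega$ is a family of Hermitian forms $\pi_n$ on $\mathbb C^2\times\mathbb C^2$ such that

$$\pi_n\big(x,A_{k_i,\theta_i}(j\omega)x\big)>0\quad\forall n,\ i,\ x\ne0,\qquad\sum_n\pi_n\big(x_n,-(\mathbf N\mathbf x)_n\big)\le0\quad\forall\mathbf x.\tag{10}$$

Equal forms $\pi_n$ give the full-multiplier test of [8, Proposition IV.1] at loop gain $\tau=1$. That test contains the unscaled gain, phase, DW shell and scaled relative graph tests [8].

**Proposition VI.1 (An unbounded gap).** *In Example 1, $\gamma_{\rm crit}=0$, so every tap-free system is stable. Nevertheless, for each $\gamma\in(0,g/6)$ there is a tap-free four-converter system with ${\rm gSCR}=\gamma$ that has no quadratic certificate at $\omega=1$.*

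*Proof.* See Appendix F. ∎

## VII. Conclusions

Nonlinear homogeneous multipliers give exact decentralized conditions over RL networks of a prescribed strength. With heterogeneous R/X ratios and taps, they characterize robust stability. With an identical ratio, they give the exact critical gSCR of the nominal models.

The necessity statements concern whole classes, and a particular network below the threshold may still be stable. We have not proved a converse for tap-free networks with heterogeneous ratios, or for angles tied to a power flow. Bounding the degree in Corollary V.1 is also left for future work.

## References

[1] L. Huang, D. Wang, X. Wang, H. Xin, P. Ju, K. H. Johansson, and F. Dörfler, "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," arXiv:2309.08037.

[2] W. Dong, H. Xin, D. Wu, and L. Huang, "Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment," *IEEE Trans. Power Syst.*, 2019.

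[3] D. Zhao, W. Chen, and L. Qiu, "When small gain meets small phase," preprint, 2022.

[4] L. Huang et al., "Geometric decentralized stability certificate for power systems based on projecting DW shells," arXiv:2508.17033.

[5] I. Lestas, "Large scale heterogeneous networks, the Davis–Wielandt shell, and graph separation," *SIAM J. Control Optim.*, 2012.

[6] E. Baron-Prada, A. Anta, and F. Dörfler, "On the impact of operating points on small-signal stability: Decentralized stability sets via scaled relative graphs," arXiv:2603.13922.

[7] D. Cifelli and A. Anta, "Partitioned mixed small gain-phase decentralized stability criterion for power systems," arXiv:2608.03641.

[8] X. Liu, L. Huang, H. Chen, and H. Xin, "Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints," arXiv:2609.35424.

[9] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids, Part I," arXiv:2609.07315.

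[10] P. Vorobev et al., "Plug-and-play stability certificates compliant with black-box models of devices," arXiv:2609.26510.

[11] A. Gorbunov et al., "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904.

[12] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, 1968.

[13] F. J. D'Amato, M. A. Rotea, A. V. Megretski, and U. T. Jönsson, "New results for analysis of systems with repeated nonlinearities," *Automatica*, 2001.

[14] Z. Aminzare and E. D. Sontag, "Logarithmic Lipschitz norms and diffusion-induced instability," *Nonlinear Anal.*, 2013.

[15] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[16] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, 2018.

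[17] M.-D. Choi, T. Y. Lam, and B. Reznick, "Real zeros of positive semidefinite forms. I," *Math. Z.*, 1980.

[18] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, 1995.

## Appendix A: Proof of Sufficiency and of Proposition IV.3

**Lemma A.1.** *Suppose that a system satisfies (2), and that a pair satisfies (3) and (4) at $\omega$ for its branches and converter matrices. Then the system is not singular at $\omega$.*

*Proof.* Let $(\mathbf N+\mathbf G)(j\omega)\mathbf x=0$ and put $\xi_n=\rho(x_n)$. Take the inner product of the equation at bus $n$ with $\varphi(x_n)$, and sum over $n$. By homogeneity, a branch between buses $n$ and $m$ contributes

$$B_\ell\big\langle\varphi(x_n)-\varphi(\chi_\ell x_m),\,H_{\epsilon_\ell}(x_n-\chi_\ell x_m)\big\rangle\ge B_\ell(v_\ell^\top\xi)^2.$$

The same bound holds for a branch to ground, by (3) with $y=0$. Using (2),

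$$0\ge\xi^\top\mathbf B\xi+\sum_iS_i\langle\varphi(x_{n_i}),A_{k_i,\theta_i}x_{n_i}\rangle\ge\sum_iS_i\big[\gamma_{k_i}\rho(x_{n_i})^2+\langle\varphi(x_{n_i}),A_{k_i,\theta_i}x_{n_i}\rangle\big].$$

By (4), all $x_{n_i}$ vanish. Then $\mathbf N\mathbf x=0$, so $\mathbf x=0$. ∎

*Proof of (b)⇒(a) in Theorem IV.1.* Take a pair at a frequency $\omega_1$ and replace $\varphi(x)$ by $\varphi(x)+\eta x$, with $\eta>0$ small. By compactness, (4) retains a positive margin. By (1), condition (3) gains the margin $\eta c_0\|x-y\|^2$.

Since $\varphi$ is Lipschitz, both conditions persist for $\omega$ near $\omega_1$ and under small perturbations of the converter matrices. Finitely many such neighborhoods cover $[0,\infty]$, which gives a single $\delta$.

Inequality (2) is preserved when all capacities are multiplied by $\tau\in(0,1]$, because $\mathbf B\succeq\tau\mathbf B$. Lemma A.1 and Lemma III.1, with $L=\mathbf G\mathbf N^{-1}$, now give (a). ∎

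*Proof of Proposition IV.3.* Let $G=\operatorname{diag}(G_i)$. We verify Lemma III.1 for $L=GZ$. Case i) is immediate.

In case ii), suppose $(I+\tau GZ)v=0$ with $v\neq0$, and put $u=Zv\ne0$. Then $\overline{v^*Zv}=-\tau u^*Gu$. The arguments of $v^*Zv$ and $u^*Gu$ thus sum to $\pi$ modulo $2\pi$, which the phase condition excludes.

In case iii), let $\mathbf N_0$ be $\mathbf N$ with the rescaled shunts added. It is invertible at $j\omega$, because before rescaling its Hermitian part is positive definite. Kron reduction gives

$$\det(\mathbf N_0+\tau\mathbf G)=\det\mathbf N_0\,\det(I+\tau L).$$

By convexity, (2) holds when only the converter capacities are multiplied by $\tau$. Lemma A.1 shows that the left side is nonzero. ∎

## Appendix B: Three Lemmas on Admissible Pairs

Fix $\omega$ and let $\mathcal H=\{H_\epsilon(j\omega):\epsilon\in[\epsilon_-,\epsilon_+]\}$. Since $I\in\mathcal H$, an admissible pair has $\varphi$ monotone and

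$$\rho(x)^2\le V(x):=\langle\varphi(x),x\rangle.\tag{11}$$

Let $\mathcal E\subset\Sigma\times\mathbb C^2\times\mathbb R$ be nonempty and invariant under $(x,y,\gamma)\mapsto(-x,-y,\gamma)$. A *resonance on $\mathcal E$* consists of:

- a finite network, for which $\mathbf B$ may be singular;
- a voltage $x_n\in\Sigma$ at each bus;
- finitely many devices $i$ with $S_i>0$ and $(x_{n_i},y_i,\gamma^{(i)})\in\mathcal E$, at least one in each connected component of the graph on the buses.

These must satisfy

$$(\mathbf N(j\omega)\mathbf x)_n+\sum_{i:\,n_i=n}S_iy_i=0\quad\forall n,\qquad\mathbf B\succeq\sum_i\gamma^{(i)}S_i\mathbf e_{n_i}\mathbf e_{n_i}^\top.\tag{12}$$

A null vector $\xi$ of $\mathbf B$ satisfies $v_\ell^\top\xi=0$ on every branch. Hence a resonance has the following property.

**(P)** A null vector of $\mathbf B$ that vanishes at all device buses is zero.

**Lemma B.1 (Alternative).** *Let $\mathcal W$ be a vector space of real-linear maps $W$ such that $\langle Wx,Hx\rangle=0$ for all $x$ and $H\in\mathcal H$, and $\langle Wx,y\rangle=0$ on $\mathcal E$. If there is no resonance on $\mathcal E$, then there is an admissible pair with $\varphi$ bounded on $\Sigma$, $\varphi\notin\mathcal W$, and*

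$$\langle\varphi(x),y\rangle+\gamma\rho(x)^2\ge0\qquad\forall(x,y,\gamma)\in\mathcal E.$$

*Proof.* Take unknowns $\varphi(x)\in\mathbb C^2$ and $r(x)\in\mathbb R$ for $x\in\Sigma$. Consider the linear inequalities $r(x)\ge0$,

$$\langle\alpha\varphi(x)-\beta\varphi(x'),H(\alpha x-\beta x')\rangle-\alpha^2(1-q)r(x)-\beta^2(1-q^{-1})r(x')\ge0,\tag{13}$$

$$\langle\varphi(x),y\rangle+\gamma r(x)>0.\tag{14}$$

In (13), $x,x'\in\Sigma$, $\alpha,\beta\ge0$, $q>0$ and $H\in\mathcal H$. In (14), $(x,y,\gamma)\in\mathcal E$. For $r,r'\ge0$,

$$\sup_{q>0}\big[\alpha^2(1-q)r+\beta^2(1-q^{-1})r'\big]=(\alpha\sqrt r-\beta\sqrt{r'})^2.$$

So for odd $\varphi$ and even $r\geq0$, the family (13) is exactly (3) for the homogeneous extensions of $\varphi$ and $\rho=\sqrt r$.

*Step 1: every finite subsystem is solvable.* Suppose that one is not. By Motzkin's transposition theorem, a nonnegative combination of its left sides vanishes identically, with positive weight on at least one strict inequality.

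Create one bus for each point of $\Sigma$ involved, with that point as its voltage. An inequality (14) of weight $S_i>0$ gives a device. An inequality (13) of weight $B>0$ gives the term $Bvv^\top\otimes H$, where $v=\alpha\mathbf e_x-\beta\mathbf e_{x'}$. This term is a tapped branch, a branch to ground, or zero.

The vanishing of the coefficient of each $\varphi(x)$ is the first part of (12). Next substitute $\varphi=0$ and $r(x)=\xi_x^2$ in the identity, for a real vector $\xi$. Since

$$\alpha^2(1-q)\xi_x^2+\beta^2(1-q^{-1})\xi_{x'}^2\le(\alpha\xi_x-\beta\xi_{x'})^2,$$

we obtain $\sum_iS_i\gamma^{(i)}\xi_{n_i}^2\le\xi^\top\mathbf B\xi$. This is the second part of (12). Deleting the components without devices gives a resonance, a contradiction.

*Step 2: a uniform bound.* Let $f_1,\dots,f_4$ be a real orthonormal basis and put $\nu^2=\sum_m\|\varphi(f_m)\|^2$. Suppose $\varphi$ is odd. Given $x\in\Sigma$, some $f\in\{\pm f_m\}$ satisfies $\langle\varphi(x),f\rangle\ge\|\varphi(x)\|/2$. Then (13) with $H=I$ and $(\alpha,\beta,q)=(1,4,1)$ gives

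$$\|\varphi(x)\|\le\langle\varphi(x),4f-x\rangle\le\langle4\varphi(f),4f-x\rangle\le20\nu.$$

The choice $(1,0,\tfrac12)$ then gives $r(x)\le40\nu$. For each $x$, these bounds use only finitely many inequalities.

*Step 3: compactness.* Take any finite subsystem. Add one inequality (14), add the inequalities of Step 2 and $r\geq0$ for all points involved, and close the subsystem under the sign change $x\mapsto-x$. Solve it by Step 1. Averaging the solution with its sign-changed copy makes $\varphi$ odd and $r$ even.

Subtracting an element of $\mathcal W$ from $\varphi$ changes none of the inequalities. We may thus assume

$$\sum_m\langle\varphi(f_m),Wf_m\rangle=0\qquad\forall W\in\mathcal W.\tag{15}$$

Step 2 and (14) force $\nu>0$, so we rescale to $\nu=1$. Extend the solution by zero to the rest of $\Sigma$.

The product over $x\in\Sigma$ of the sets $\{\|\varphi(x)\|\le20,\ 0\le r(x)\le40\}$ is compact. Parity, $\nu=1$, (15), (13) and the non-strict form of (14) define closed subsets of it. We have shown that any finitely many of these intersect, so they have a common point. There, $\nu=1$ and (15) imply $\varphi\notin\mathcal W$. ∎

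The multiplier just obtained may be discontinuous. Suppose $(\varphi,\rho)$ is admissible and $\|\varphi(x)\|\le C\|x\|$. Then $\rho$ is continuous by (3). Let $\Phi(x)$ be the convex hull of all limits of $\varphi(x_n)$ along sequences $x_n\to x$. The map $\Phi$ is homogeneous, has a closed graph and compact convex values, and satisfies $\varphi(x)\in\Phi(x)$. By taking limits and convex combinations, (3) holds with $\varphi(x)$ and $\varphi(y)$ replaced by any elements of $\Phi(x)$ and $\Phi(y)$.

**Lemma B.2 (Lipschitz regularization).** *Let $\lambda>0$ with $\lambda C\le\frac12$. Each $u\in\mathbb C^2$ has a unique decomposition $u=x+\lambda p$ with $p\in\Phi(x)$, and $\|x\|\le\|u\|$. The formulas $\varphi_\lambda(u)=p$ and $\rho_\lambda(u)=\rho(x)$ define an admissible pair, and*

$$\langle\varphi_\lambda(u)-\varphi_\lambda(u'),u-u'\rangle\ge\lambda\|\varphi_\lambda(u)-\varphi_\lambda(u')\|^2.\tag{16}$$

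*In particular, $\varphi_\lambda$ is Lipschitz.*

*Proof.* The map $x\mapsto u-\lambda\Phi(x)$ sends the ball of radius $2\|u\|$ into itself. Kakutani's fixed point theorem gives existence. For two decompositions and $H\in\mathcal H$,

$$\langle p-p',H(u-u')\rangle\ge(\rho(x)-\rho(x'))^2+\lambda\langle p-p',H(p-p')\rangle.$$

With $H=I$ this gives uniqueness and (16). Together with (1), it gives (3). Homogeneity follows from uniqueness, and $\|x\|\le\|u\|$ follows from $\langle p,x\rangle\ge0$. ∎

**Lemma B.3 (Polynomial regularization).** *If a pair with Lipschitz $\varphi$ satisfies (3) and (4), then so does a pair for which $\varphi$ and $\rho^2$ are polynomial on $\Sigma$.*

*Proof.* As in Appendix A, add $\eta x$ to $\varphi$ so that both conditions have margins. For $Q\in SU(2)$, consider the pair $(Q^*\varphi(Qx),\rho(Qx))$. For $Q$ near $I$, it satisfies (3) with margin $m\|x-y\|^2$ and (4) with margin $m$, for some fixed $m>0$. For all $Q$, it violates them by at most $m'\|x-y\|^2$ and $m'$, for some fixed $m'$.

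Average $Q^*\varphi(Qx)$ and $\rho(Qx)^2$ against the probability density proportional to $(2+\operatorname{tr}Q)^n$ with respect to Haar measure. These densities concentrate at $I$, and $(\sqrt r-\sqrt{r'})^2$ is convex in $(r,r')$. Hence the averages satisfy (3) and (4) for large $n$.

For $x\in\Sigma$, the matrix

$$Q_x=\begin{bmatrix}x_1&-\bar x_2\\x_2&\bar x_1\end{bmatrix}\in SU(2)$$

maps $f=(1,0)^\top$ to $x$. After substituting $Q=UQ_x^*$, the integrands are constant multiples of

$$(2+\operatorname{tr}UQ_x^*)^n\,Q_xU^*\varphi(Uf)\qquad\text{and}\qquad(2+\operatorname{tr}UQ_x^*)^n\rho(Uf)^2.$$

Both are polynomials of bounded degree in $x$ and $\bar x$, and so are their integrals. ∎

## Appendix C: Completion of the Proof of Theorem IV.1

Lemma B.3 gives (b)⇒(c), and (c)⇒(b) is immediate. Assume (a), fix $\omega$, and let

$$\mathcal E=\{(x,\ A_{k,\theta}(j\omega)x+w,\ \gamma_k):\ x\in\Sigma,\ 1\le k\le K,\ \theta\in\Theta,\ \|w\|\le\delta/4\}.$$

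*Step 1: there is no resonance on $\mathcal E$.* Suppose that one exists. Add a branch to ground of susceptance $\eta>0$ at each device bus. By (P), the new matrix $\mathbf B$ is positive definite, and (2) still holds.

Choose $\omega'\in(0,\infty)$ near $\omega$. Keep the voltages at the device buses, and solve the equations of the other buses at $\omega'$. By (P) and (1), the relevant principal block of $\mathbf N$ is invertible, so this solution is unique and continuous in $\omega'\in[0,\infty]$.

The current mismatch at the device buses therefore tends to zero as $(\eta,\omega')\to(0,\omega)$. Absorb it in the devices. All bus equations then hold at $\omega'$ with

$$y_i=A_{k_i,\theta_i}(j\omega')x_{n_i}+w_i',\qquad\|w_i'\|\le\delta/2.$$

Let $E_i=w_i'x_{n_i}^*$. With entrywise real and imaginary parts in $dq$ coordinates, put

$$\Delta_i(s)=\operatorname{Re}E_i+\frac{s-\omega'}{s+\omega'}\operatorname{Im}E_i.$$

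Then $\Delta_i\in\mathcal{RH}_\infty$, $\|\Delta_i\|_\infty\le\delta$ and $\Delta_i(j\omega')=E_i$. The perturbed system is singular at $\omega'$, contradicting (a).

*Step 2: a Lipschitz pair.* Apply Lemma B.1 with $\mathcal W=\{0\}$ and minimize over $w$. This gives an admissible pair with $\varphi\not\equiv0$ and

$$\langle p,A_{k,\theta}x\rangle+\gamma_k\rho(x)^2\ge\tfrac\delta4\|p\|\|x\|$$

for $p=\varphi(x)$. The inequality extends to all $p\in\Phi(x)$ by continuity and convexity.

In Lemma B.2 we have $\|u-x\|\le\lambda C\|u\|$. Hence, for small $\lambda$ and all $u,k,\theta$,

$$\langle\varphi_\lambda(u),A_{k,\theta}u\rangle+\gamma_k\rho_\lambda(u)^2\ge\tfrac\delta8\|\varphi_\lambda(u)\|\|u\|.\tag{17}$$

Moreover $\varphi_\lambda\not\equiv0$, since $\varphi_\lambda(x+\lambda\varphi(x))=\varphi(x)$. We now drop the subscript $\lambda$.

*Step 3: $\varphi$ vanishes only at the origin.* Suppose $\varphi(z)=0$ with $z\ne0$. Monotonicity gives $\langle\varphi(x),x-tz\rangle\ge0$ for all real $t$, so $\langle\varphi(x),z\rangle=0$ for all $x$. Monotonicity between $x+\eta v$ and $x+tz$ then gives

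$$\langle\varphi(x+\eta v)-\varphi(x+tz),v\rangle\ge0\qquad(\eta>0).$$

Letting $\eta\to0$, with $v$ arbitrary, yields $\varphi(x+tz)=\varphi(x)$. By (11), $\rho(x+tz)^2\le V(x)$. Adding (17) at $x+tz$ and at $x-tz$, we get

$$2\langle\varphi(x),A_{k,\theta}x\rangle+2|\gamma_k|V(x)\ge\tfrac\delta4|t|\,\|z\|\,\|\varphi(x)\|\qquad\forall t\in\mathbb R.$$

This forces $\varphi\equiv0$, a contradiction. So the right side of (17) is positive on $\Sigma$, which proves (b). ∎

## Appendix D: Proof of Theorem IV.2

Here $\mathcal H=\{I\}$ and $\mathbf N=\mathbf B\otimes I$. For any homogeneous monotone $\varphi$, the quadratic form $\langle\alpha\varphi(x)-\beta\varphi(y),\alpha x-\beta y\rangle$ in $(\alpha,\beta)\in\mathbb R^2$ is nonnegative. Hence

$$|\langle\varphi(x),y\rangle+\langle\varphi(y),x\rangle|\le2\sqrt{V(x)V(y)}.\tag{18}$$

It follows that $(\varphi,\sqrt V)$ is admissible. In particular, $V$ is continuous whenever $\varphi$ is bounded on $\Sigma$.

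Part (c) now follows from Lemma B.3 and (11). Lemma A.1 shows that no system with ${\rm gSCR}>\gamma^\star(\omega)$ is singular at $\omega$. Part (b) follows from (a) and Lemma III.1, since reducing all capacities increases the gSCR.

It remains to prove the other inequality in (a). Suppose that $0<\gamma<\gamma'<\gamma^\star(\omega)$, and that no tap-free system with ${\rm gSCR}\ge\gamma$ is singular at $\omega$. We derive a contradiction.

*Step 1: taps make no difference.* In any system, $\mathbf B$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse, so $d=\mathbf B^{-1}\mathbf 1$ is positive. With $D=\operatorname{diag}(d)$, the matrix $D\mathbf BD$ has row sums $d_n>0$. It is therefore the matrix of a tap-free grounded network.

Replace each $S_i$ by $d_{n_i}^2S_i$. This congruence preserves both the gSCR and singularity. So no system with ${\rm gSCR}\ge\gamma$ is singular at $\omega$, with or without taps.

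*Step 2: a separating measure.* Let $\mathcal A$ be the compact set of all $A_{k,\theta}(j\omega)$. The functions $\langle\psi(x),(A+\gamma'I)x\rangle$ with $\psi\in\mathcal M$ form a convex cone in $C(\Sigma\times\mathcal A)$. Since $\gamma'<\gamma^\star(\omega)$, this cone misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ with

$$\int\langle\psi(x),(A+\gamma'I)x\rangle\,d\mu\le0\qquad\forall\psi\in\mathcal M.\tag{19}$$

The cone $\mathcal M$ is invariant under $\psi\mapsto e^{-j\vartheta}\psi(e^{j\vartheta}\,\cdot)$. By averaging, we may take $\mu$ invariant under $x\mapsto e^{j\vartheta}x$. Let $\bar\mu$ be its marginal on $\Sigma$, and let $X$ be the support of $\bar\mu$.

*Step 3: $X$ spans $\mathbb C^2$ over $\mathbb R$.* Otherwise, $X$ consists of the unimodular multiples of one unit vector $f$. For $p$ with $\langle p,f\rangle\ge0$, the matrix

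$$P=pf^*-fp^*+(p^*f)ff^*$$

satisfies $Pf=p$ and $\operatorname{Her}P\succeq0$. Put $\bar A=\int A\,d\mu$. Then (19) gives $\langle p,(\bar A+\gamma'I)f\rangle\le0$ for all such $p$. Hence $(\bar A+\gamma'I)f=-uf$ for some $u\ge0$.

The matrix $\bar A$ is a finite convex combination of elements of $\mathcal A$. Place the corresponding converters on one bus, with the weights as capacities, and ground the bus through the susceptance $\gamma'+u$. This system is singular and has ${\rm gSCR}\ge\gamma'$, a contradiction.

*Step 4: a nondegenerate multiplier.* Let $\mathcal E=\{(x,Ax,\gamma):(x,A)\in\operatorname{supp}\mu\}$. In a resonance on $\mathcal E$, every null vector of $\mathbf B$ would vanish at the device buses, by (12) and $\gamma>0$. Then (P) would give $\mathbf B\succ0$, contradicting Step 1. So there is no resonance.

Let $\mathcal W$ be the space of real-linear skew maps $W$ with $\langle Wx,Ax\rangle=0$ on $\operatorname{supp}\mu$. Lemma B.1 and (11) give a homogeneous monotone $\varphi\notin\mathcal W$, with $\|\varphi(x)\|\le C\|x\|$ and

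$$\langle\varphi(x),(A+\gamma'I)x\rangle\ge(\gamma'-\gamma)V(x)\quad\text{on }\operatorname{supp}\mu.\tag{20}$$

We claim that $\int V\,d\bar\mu>0$. If not, $V=0$ on $X$ by continuity. Then (18) gives $\langle\varphi(x),y\rangle=-\langle\varphi(y),x\rangle$ for all $x$ and all $y\in X$. By Step 3, $\varphi$ is real-linear and skew, so $\varphi\in\mathcal M$. The left side of (20) is then continuous and nonnegative, and its integral is nonpositive by (19). It thus vanishes on $\operatorname{supp}\mu$. This means $\varphi\in\mathcal W$, a contradiction that proves the claim.

*Step 5: approximation within $\mathcal M$.* The map $\varphi$ need not be continuous, so (19) cannot be applied to it directly. Let $\bar y(u)$ be the conditional mean of $(A+\gamma'I)x$ given $x=u$. It is bounded and odd, and (20) gives

$$\langle\varphi(u),\bar y(u)\rangle\ge(\gamma'-\gamma)V(u)\quad\text{for }\bar\mu\text{-almost every }u.$$

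Given $\eta>0$, choose a homogeneous Lipschitz map $w$, with Lipschitz constant $\Lambda$, such that $\int\|w-\bar y\|\,d\bar\mu\le\eta$. This is possible because Lipschitz functions are dense in $L^1(\bar\mu)$ and we may take odd parts. For small $\lambda>0$, put $\sigma=\lambda^{2/3}$ and

$$p(u)=\varphi_\lambda\big(u+\sigma w(u)\big),\qquad\psi(u)=p(u)+\tfrac14\Lambda^2\lambda^{1/3}u.$$

By (16), the increments of $p$ satisfy

$$\langle\Delta p,\Delta u\rangle\ge\lambda\|\Delta p\|^2-\sigma\Lambda\|\Delta p\|\|\Delta u\|\ge-\frac{\sigma^2\Lambda^2}{4\lambda}\|\Delta u\|^2.$$

Since $\sigma^2/\lambda=\lambda^{1/3}$, we have $\psi\in\mathcal M$.

Let $u\in\Sigma$ and $p=p(u)$. For small $\lambda$ we have $\|p\|\le2C$. Also $p\in\Phi(u+\sigma w(u)-\lambda p)$ and $\varphi(u)\in\Phi(u)$, so monotonicity gives

$$\langle p-\varphi(u),w(u)\rangle\ge\frac\lambda\sigma\langle p-\varphi(u),p\rangle\ge-C^2\lambda^{1/3}.$$

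Consequently, almost everywhere,

$$\langle p(u),\bar y(u)\rangle\ge(\gamma'-\gamma)V(u)-C^2\lambda^{1/3}-3C\|w(u)-\bar y(u)\|.$$

Insert $\psi$ in (19), let $\lambda\to0$, and then let $\eta\to0$. We obtain $(\gamma'-\gamma)\int V\,d\bar\mu\le0$, contradicting Step 4. ∎

## Appendix E: Proofs of Corollaries V.1 and V.2

*Proof of Corollary V.1.* In sequence coordinates, the angle $\theta$ multiplies $b_k$ by $e^{2j\theta}$ and $c_k$ by $e^{-2j\theta}$. The set of converter matrices is therefore invariant under conjugation by diagonal unitary matrices $Q$.

Take a polynomial multiplier from Theorem IV.2(c) and average $Q^*\varphi(Qx)$ over these $Q$. Feasibility is preserved. The only monomials that survive in the component $\varphi_\pm$ are $x_\pm$ times monomials in $|x_+|^2$ and $|x_-|^2$. This gives the form (6) with polynomial $p_\pm$.

Such a map is Lipschitz and smooth away from $0$. It is monotone exactly when $\langle d\varphi,dx\rangle\ge0$ at all $x\in\Sigma$ with $x_+x_-\ne0$. Writing $dx_\pm=x_\pm\zeta_\pm$, we have

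$$dt=2t_+t_-\operatorname{Re}(\zeta_+-\zeta_-),\qquad d\varphi_\pm=x_\pm(p_\pm\zeta_\pm+p_\pm'\,dt),$$

which gives (7). The off-diagonal contribution to the inequality in (5) is $\operatorname{Re}[(\bar p_+b_k+p_-\bar c_k)e^{2j\theta}\bar x_+x_-]$. Minimizing over $\theta$ gives (8).

By scaling $p_\pm$, we may require (8) to hold with margin at least $1$. An inequality $l\ge|m|$ says that $\begin{bmatrix}l&m\\\bar m&l\end{bmatrix}\succeq0$. Substitute $t=1/(1+z^2)$ with $z$ real, so that $\sqrt{t_+t_-}=|z|/(1+z^2)$. Clear denominators and pass to real matrices.

Conditions (7) and (8) then say that certain real symmetric polynomial matrices in $z$, affine in the coefficients of $p_\pm$, are positive semidefinite on $\mathbb R$. Such a matrix is positive semidefinite on $\mathbb R$ exactly when it equals $T(z)^\top T(z)$ for a real polynomial matrix $T$ [17]. This is a finite semidefinite constraint on a Gram matrix. ∎

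*Proof of Corollary V.2.* Drop the subscript $1$. Let $\gamma$ exceed the right side of (9), and put $A=\widetilde Y(j\omega)+\gamma I$. We claim that the compact convex set

$$\big\{\big((AX)_{11},(AX)_{22}\big):X\succeq0,\ \operatorname{tr}X=1\big\}\subset\mathbb C^2$$

misses the cone $(-\infty,0]^2$. Otherwise there are $u,v\ge\gamma$ with

$$(a+u)X_{11}=-bX_{21},\qquad(d+v)X_{22}=-cX_{12}.$$

If $X_{11}X_{22}>0$, the equation in (9) holds with $\kappa^2=|X_{12}|^2/(X_{11}X_{22})$. If not, then $X_{12}=0$ and it holds with $\kappa=0$. Both cases contradict the choice of $\gamma$.

Strict separation now gives $P=\operatorname{diag}(p_+,p_-)$ with $\operatorname{Re}p_\pm\ge0$ and $\operatorname{Her}(P^*A)\succ0$. Thus $\gamma^\star(\omega)\le\gamma$.

Conversely, let $(u,v,\kappa)$ be as in (9). By symmetry we may assume $u\le v$. Write $\kappa=\cos2\beta$, and let $(z_+,z_-)\ne0$ be a null vector of

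$$\begin{bmatrix}a+u&\kappa b\\\kappa c&d+v\end{bmatrix}.$$

Take two buses, each grounded through the susceptance $u$. If $v>u$, join them through the susceptance $(v-u)/2$. Place two converters of capacity $\frac12$ at each bus, with angles $\pm\beta$ at the first and $\frac\pi2\pm\beta$ at the second. The voltages $(z_+,z_-)$ and $(z_+,-z_-)$ solve the bus equations, and ${\rm gSCR}=u$. Theorem IV.2(a) gives $\gamma^\star(\omega)\ge u$. ∎

## Appendix F: Proof of Proposition VI.1

*Stability.* At $s=j\omega$, let

$$\psi(x)=\frac{(|x_+|^2x_+,\ |x_-|^2x_-)}{\|x\|_4^2},\qquad\varphi=h(j\omega)\psi,$$

where $\|x\|_4^4=|x_+|^4+|x_-|^4$ and $\psi(0)=0$. Monotonicity follows from a version of the sector estimate in [18].

For $x_+x_-\neq0$, write $dx_\pm=x_\pm\zeta_\pm$ with $\zeta=\xi+j\eta$. Let $\mathbb E$ denote the average with weights $|x_\pm|^4/\|x\|_4^4$, and put $\tilde\xi=\xi-\mathbb E\xi$. Then

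$$\Xi:=\frac{d\psi^*dx}{\|x\|_4^2}=\mathbb E\big[|\zeta|^2+2\tilde\xi\zeta\big],\qquad\operatorname{Re}\Xi\ge\mathbb E\big[3\tilde\xi^2+\eta^2\big]\ge\sqrt3\,|\operatorname{Im}\Xi|.$$

Also $\operatorname{Re}h>0$ and

$$\frac{|\operatorname{Im}h|}{\operatorname{Re}h}=\frac{8\omega}{3(1+\omega^2)}\le\frac43<\sqrt3.$$

Hence $\operatorname{Re}(\bar h\,\Xi)\ge0$, and $\varphi\in\mathcal M$.

On the imaginary axis, $z=\mp jw$ has modulus one. The entries $a,b,c,d$ of $M(z)$ then satisfy $|b|=1+\operatorname{Re}z$ and $|c|=1-\operatorname{Re}z$. Therefore

$$\operatorname{Re}a=\tfrac34|b|+\tfrac14|c|,\qquad\operatorname{Re}d=\tfrac14|b|+\tfrac34|c|.$$

Young's inequality gives

$$(\operatorname{Re}a)|x_+|^4+(\operatorname{Re}d)|x_-|^4\ge|b||x_+|^3|x_-|+|c||x_+||x_-|^3.$$

Thus $\langle\varphi(x),A_{k,\theta}x\rangle\ge0$ for both types and all angles. Since $\langle\varphi(x),x\rangle=(\operatorname{Re}h)\|x\|_4^2>0$ on $\Sigma$, every $\gamma>0$ is feasible in (5). So $\gamma_{\rm crit}=0$.

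*Failure of quadratic certificates.* At $\omega=1$,

$$A:=\widetilde Y_1(j)=g\,\frac{3-4j}{5}\,M(1),\qquad M(1)=\begin{bmatrix}3/2&2\\0&1/2\end{bmatrix}.$$

By the elliptical range theorem, the numerical range of $M(1)$ is $\{z:\frac45(\operatorname{Re}z-1)^2+(\operatorname{Im}z)^2\le1\}$. It contains $-(3+4j)/30$. Hence some $x\in\Sigma$ has $x^*Ax=-m$, where $m=g/6$. Put

$$y=Ax,\qquad\lambda=m+\frac{\|y\|^2-m^2}{m-\gamma}\ \ge m>\gamma.$$

Take four buses with

$$\mathbf B=\gamma I+(\lambda-\gamma)\big(I-\tfrac14\mathbf 1\mathbf 1^\top\big).$$

This is a tap-free network. Place on its buses unit-capacity converters of types 1 and 2, each at the angles $0$ and $\pi/2$. Then ${\rm gSCR}=\gamma$. The four converter matrices at $s=j$ are $QAQ^*$ for $Q\in\{I,Q_1,Q_2,Q_1Q_2\}$, where $Q_1=\operatorname{diag}(1,-1)$ and $Q_2$ exchanges the coordinates.

Suppose (10) holds. Let $\Pi$ be the matrix of the form $\sum_n\pi_n$, with $2\times2$ blocks $\Pi_{ab}$, and put

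$$T_0=\operatorname{tr}\Pi_{11},\qquad T_1=2\operatorname{Re}\operatorname{tr}\Pi_{12},\qquad T_2=\operatorname{tr}\Pi_{22}.$$

Every $2\times2$ matrix $E$ satisfies $\sum_QQ^*EQ=2(\operatorname{tr}E)I$. Summing the converter inequalities at the points $(Qx,Qy)$ therefore gives

$$T_0-mT_1+\|y\|^2T_2>0.\tag{21}$$

The vectors $(1,1,1,1)$ and $(1,1,-1,-1)$ are eigenvectors of $\mathbf B$, with eigenvalues $\gamma$ and $\lambda$. Apply the network inequality to their tensor products with arbitrary vectors of $\mathbb C^2$, and take traces. This gives

$$T_0-\gamma T_1+\gamma^2T_2\le0,\qquad T_0-\lambda T_1+\lambda^2T_2\le0.\tag{22}$$

The probability distribution on $\{\gamma,\lambda\}$ with mean $m$ has variance $(m-\gamma)(\lambda-m)=\|y\|^2-m^2$. Averaging (22) with these weights contradicts (21). ∎
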